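# On the limits of the Rayleigh law for Euclidean Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-density expansion for Laplacian Euclidean Random Matrices predicts a sound damping $\Gamma\sim p^{D+1}$, rather than $p^{D-1}$, for general spring functions $f$. We study how much of this gain is universal, for uncorrelated positions in $D\ge2$ dimensions. First, we evaluate the frequency-averaged damping at order $1/\rho^2$, for springs with a regular Fourier transform and a positive bare dispersion. It obeys the Rayleigh law if and only if $\int|x|^4f^2<\infty$, which can fail even if $f$ is integrable and its Fourier transform is entire. Second, we show that any bounded nonnegative spring function with finite second moment has an arbitrarily small positive perturbation whose exact linewidth is at least $p^{D-1}$ divided by a power of $\log(1/p)$. This bound is non-perturbative and holds at every density, for all but a vanishing fraction of small momenta.

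## I. Introduction

Euclidean Random Matrices (ERM) [1] give the simplest model of vibrations in a solid without a lattice. One draws $N$ independent uniform points $x_i$ in a periodic box of side $L$, at fixed density $\rho=N/L^D$, and joins each pair by a spring $f_{ij}=f(x_i-x_j)$, with $f$ radial. The dynamical matrix acts as
$$(M\xi)_i=\sum_{j}f_{ij}(\xi_i-\xi_j).$$
Let $e_p$ be the plane wave with components $e^{ip\cdot x_i}$. The resolvent, the spectral measure $\mu_p$ and the self-energy $\Sigma$ are defined by
$$
\lim_{N\to\infty}\frac1N\,\mathbb E\langle e_p,(z-M)^{-1}e_p\rangle=\int\frac{\mu_p(d\lambda)}{z-\lambda}=\frac1{z-\epsilon_p-\Sigma(p,z)},\tag{1}
$$
where $\epsilon_p=\rho[\hat f(0)-\hat f(p)]$. We also write $p$ for $|p|$.

Early work on the expansion $\Sigma=\Sigma^{(1)}+\Sigma^{(2)}+\dots$ in powers of $1/\rho$ found a term $\mathcal A\lambda^{(D-2)/2}p^2$ in $\mathrm{Im}\,\Sigma$, hence a damping $\Gamma\sim p^{D-1}$ [2]. Ganter and Schirmacher obtained Rayleigh scattering instead, for sufficiently short-ranged springs [3]. Grigera, Martin-Mayor, Parisi, Urbani and Verrocchio [4] then argued that $\mathcal A$ cancels at every order and for every $f$, leaving
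$$
-\mathrm{Im}\,\Sigma(p,\lambda+i0)=\mathcal B\,\lambda^{(D-2)/2}p^4+\mathcal C\,\lambda^{D/2}p^2+\dots,\qquad\Gamma\sim p^{D+1}.\tag{2}
$$
They assume rotational invariance, the existence of $\hat f$ and, for phonons, its smoothness. Self-consistent theory [5] and simulations with Gaussian springs [6] support Eq. (2); see the review [7].

Other damping laws have been attributed to long-range correlations of the disorder [8] or to a nonzero density of states at zero energy [9]. Related rigorous work treats weak disorder [10], or shows that long waves stay coherent for a long time [11]. The latter limits the damping from above.

Here we ask how large the damping can be when the positions are uncorrelated and the dispersion is linear. The cancellation of $\mathcal A$ turns out not to imply Eq. (2). We find the precise condition that is missing at order $1/\rho^2$. We then construct positive springs for which the exact damping is at least $p^{D-1}$, up to logarithms, at most small momenta.

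In Sec. II we define the widths that we use, and in Sec. III we state the results. Sec. IV contains the two-loop computation and Sec. V the non-perturbative construction. A sampling estimate is proved in the Appendix.

## II. Phonons and the width of the Brillouin peak

Throughout, $D\ge2$. We call $f$ *stable* if it is radial, bounded and nonnegative, with $0<\int|x|^2f\,dx<\infty$.

The Brillouin peak lies at $\lambda=\omega^2$ of order $p^2$, so a width in $\lambda$ is of order $p$ times a width in $\omega$. Fix a smooth $\Phi\ge0$, not identically zero, with compact support in $(0,\infty)$. The frequency-averaged damping at order $1/\rho^n$ is
$$
\Gamma_n(p)=-\frac1{p^3}\lim_{\eta\downarrow0}\int\Phi(\lambda/p^2)\,\mathrm{Im}\,\Sigma^{(n)}(p,\lambda+i\eta)\,d\lambda .\tag{3}
$$
The law (2) predicts $\Gamma_n=O(p^{D+1})$.

For the exact spectrum we assume no line shape. Given $0<w<1$, put
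$$
\Delta_w(p)=\inf\{|I|:\ I\text{ an open interval},\ \mu_p(I)>w\}.\tag{4}
$$
For a Lorentzian, $\Delta_{1/2}$ is the full width at half maximum. The law (2) predicts $\Delta_w\sim p^{D+2}$, while $\mathcal A\ne0$ would give $\Delta_w\sim p^D$.

Known results show that $\Delta_w$ measures the width of a true sound peak; we use them only for interpretation. The Laplace transform of $\mu_p$ is the averaged characteristic function of the random walk with jump rates $f_{ij}$. For stable $f>0$, this walk obeys a central limit theorem, with a diffusion constant $c_s^2<\infty$ that increases with $f$ [12]. Moreover, $c_s>0$ for exponential rates [13]. So if $f$ dominates a multiple of $e^{-|x|}$, as it will in Theorem 2, then $\mu_p$ concentrates at $\lambda=(c_s^2+o(1))p^2$, and $\Delta_w=o(p^2)$.

## III. The main results

We call a real radial $f$ *admissible* if:

- $f$ is bounded and square integrable;
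- $\hat f$ is bounded and $C^2$, with $\nabla\hat f\in L^4$;
- $\epsilon_q\ge c\min(q^2,1)$ for some $c>0$.

Such an $f$ may change sign. We write $\int_k=\int d^Dk/(2\pi)^D$ and
$$J(p)=\int f(x)^2\min(1,p|x|)^4\,dx .$$
The symbol $\asymp$ means that the ratio lies between two positive constants.

**Theorem 1.** *For admissible $f$, as $p\to0$, one has $\Gamma_1=O(p^{D+1})$ and*
$$
\Gamma_2(p)=\frac{2\pi}{p^3}\int_k\Phi\Big(\frac{\epsilon_k}{p^2}\Big)\int f(x)^2(1-\cos p\cdot x)(1-\cos k\cdot x)\,dx+O\big(p^{D-1}J(p)^{1/2}\big).\tag{5}
$$

*(a) $\Gamma_2=O(p^{D+1})$ if and only if $\int|x|^4f^2dx<\infty$. Otherwise $\Gamma_2\asymp p^{D-3}J(p)$.*

*(b) Every stable $f$ is admissible and has $\Gamma_2=o(p^{D-1})$.*

*(c) Let $D=3$ and $7/4<a\le7/2$. There is an admissible, sign-changing $f$, with $\hat f$ an entire function of $q^2$, such that $\Gamma_2\asymp p^{2a-3}$ if $a<7/2$, and $\Gamma_2\asymp p^4\log(1/p)$ if $a=7/2$. This $f$ is integrable if $a>3$.*

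Part (c) contradicts Eq. (2) at order $1/\rho^2$, under the hypotheses stated in Ref. [4]. Integrable springs give every exponent between 3 and 4, and $a=5/2$ gives $p^2$. By (a), any admissible $f$ in $D=3$ with an RKKY tail $\cos(2k_Fr)/r^3$ has $\Gamma_2\asymp p^3$.

The second result concerns positive springs and the exact spectral measure. Put $\Lambda_j=1$ for $D\ge3$ and $\Lambda_j=j^4$ for $D=2$. For $j\ge1$, let $\mathcal P_j=\{2^{-j}<|p|<2^{1-j}\}$.

**Theorem 2.** *Let $f_*$ be stable and $\tau>0$, and let $\kappa_j>0$ satisfy $\sum_j\Lambda_j\kappa_j<\infty$. There is a stable $f$, with $f-f_*$ smooth and positive and*
$$\sup(f-f_*)+\int(1+|x|^2)(f-f_*)\,dx\le\tau,$$
*such that, for every $\rho>0$ and every $w\in(0,1)$,*
$$
\lim_{j\to\infty}\frac{\big|\{p\in\mathcal P_j:\ \Delta_w(p)\le\kappa_j^2\,p^D\}\big|}{|\mathcal P_j|}=0 .\tag{6}
$$

For example, take $D=3$, $f_*$ Gaussian and $\kappa_j=j^{-2}$. The damping $\Delta_w/p$ then exceeds a constant times $p^2/\log^4(1/p)$ at most small momenta. Since $f\ge f_*$, no eigenvalue is lowered, so the broadening does not come from adding soft modes.

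Given any positive function $g(p)\to0$, we may also arrange that $\kappa_j^2\ge j\sup_{\mathcal P_j}g$ along a sparse sequence of $j$. Hence **no bound $\Delta_w=O(g(p)\,p^D)$ with $g\to0$ holds for all stable springs**, however large the density.

## IV. The two-loop computation

### A. The three diagrams

The vertex is $V(q,p)=\epsilon_{q-p}-\epsilon_q$, and the bare propagator is $G_q=(z-\epsilon_q)^{-1}$. For fixed $p$ and $k$, set
$$q'=p+k-q,\qquad H(q)=V(q,p)V(k,q).$$
Using $V(q,p)=-V(p-q,p)$, the expressions of Ref. [4] become $\Sigma^{(1)}=\rho^{-1}\int_qV(q,p)^2G_q$ and
$$
\rho^2\Sigma^{(2)}=\int_q\int_k\Big[H(q)^2G_q^2G_k+H(q)H(q')G_qG_{q'}G_k+V(q,p)V(k,p)(\epsilon_{q+k-p}-\epsilon_{q-k})G_qG_k\Big].\tag{7}
$$
The three terms are the diagrams $A$, $B$ and $C$.

Since $\hat f\in L^2$, diagrams $A$ and $B$ converge absolutely. From $C$ we separate the contact term, in which $G_qG_k$ is replaced by $(z-\rho\hat f(0))^{-2}$. Its coefficient, read in position space, is real and finite because $f\in L^3$. Admissibility forces $\hat f(0)>0$, so this term does not contribute to (3) for small $p$. The remainder carries an extra factor $O(|\hat f(q)|+|\hat f(k)|)$ and converges absolutely by the Cauchy–Schwarz inequality.

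Let $\Phi_p(\lambda)=\Phi(\lambda/p^2)$. A product $\prod_i(z-a_i)^{-1}$ is the divided difference of $a\mapsto(z-a)^{-1}$ at the points $a_i$. The operation $-\pi^{-1}\int d\lambda\,\Phi_p\,\mathrm{Im}$ turns it into the divided difference of the convolution of $\Phi_p$ with the Poisson kernel. By dominated convergence, $\rho^2p^3\Gamma_2/\pi$ is therefore the integral (7) with the three products of propagators replaced by the divided differences
$$\Phi_p[\epsilon_q,\epsilon_q,\epsilon_k],\qquad\Phi_p[\epsilon_q,\epsilon_{q'},\epsilon_k],\qquad\Phi_p[\epsilon_q,\epsilon_k].$$
At one loop the same rule restricts $q$ to be $O(p)$, where $V=O(p^2)$. This gives $\Gamma_1=O(p^{D+1})$.

### B. Preliminary estimates

Put $E_q=\epsilon_q+p^2\asymp\min(q^2,1)+p^2$. A shift of $q$ by $O(p)$ changes $E_q$ by a bounded factor. Also $J(p)\ge cp^4$. For $|s|=O(p)$,
$$
\int_q\frac{V(q,s)^2}{E_q}\le CJ(p)^{1/2},\qquad\int_q\frac{V(q,s)^4}{E_q^2}\le Cp^4.\tag{8}
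$$
On $|q|\le1$ both bounds follow from $|V(q,s)|\le Cp(|q|+p)$. On $|q|>1$ we have $E_q\ge c$. There, Plancherel's identity and Cauchy–Schwarz give
$$\int_qV(q,s)^2=\rho^2\int f^2|1-e^{is\cdot x}|^2dx\le C\|f\|_2J^{1/2},$$
while $\|V(\cdot,s)\|_4\le|s|\,\|\nabla\epsilon\|_4$.

Call a momentum *soft* if its modulus is at most $C_0p$, and *hard* otherwise. Choose $C_0$ so that, for small $p$, every hard $q$ has $\epsilon_q\ge2\max\operatorname{supp}\Phi_p$. A divided difference vanishes if all its momenta are hard. For soft $q$ and any $k$,
$$
|\Phi_p[\epsilon_q,\epsilon_k]|\le\frac C{E_k},\qquad|\Phi_p[\epsilon_q,\epsilon_q,\epsilon_k]|\le\frac C{p^2E_k},\qquad|\Phi_p[\epsilon_q,\epsilon_{q'},\epsilon_k]|\le\frac C{E_k^2}.\tag{9}
$$
Indeed, if $|k|\le(2C_0+1)p$, these follow from $\|\Phi_p^{(m)}\|_\infty\le Cp^{-2m}$. Otherwise $k$ and $q'$ are hard. The three quantities are then $\Phi_p(\epsilon_q)/(\epsilon_q-\epsilon_k)$, its derivative in $\epsilon_q$, and $\Phi_p(\epsilon_q)/[(\epsilon_q-\epsilon_k)(\epsilon_q-\epsilon_{q'})]$.

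### C. The subleading regions

Diagram $C$ is symmetric in $q$ and $k$, so we may take $q$ soft. Then $V(q,p)=O(p^2)$. The other two vertices are first differences of $\epsilon$ near $k$, with steps $O(p)$. By (8) and (9), the contribution to $p^3\Gamma_2$ is $O(p^{D+2}J^{1/2})$.

Next consider $A$ and $B$ with $k$ hard. In $A$, $q$ must be soft. In $B$ we may assume so, by the symmetry $q\leftrightarrow q'$. Then
$$H(q)^2\le Cp^4V(k,q)^2,\qquad|H(q)H(q')|\le Cp^2E_k\,|V(k,q)V(q',p)|.$$
Eqs. (8) and (9) again give $O(p^{D+2}J^{1/2})$.

Finally, if $k$ and one of $q,q'$ are soft, all momenta are $O(p)$. This region contributes $O(p^{2D+4})$, which is smaller.

### D. What the cancellation leaves

There remains the region where $k$ is soft and $q,q'$ are hard. After symmetrizing in $q\leftrightarrow q'$, diagrams $A$ and $B$ form a perfect square:
$$
\frac12\int_k\Phi_p(\epsilon_k)\int_{q:\ q,q'\ \mathrm{hard}}\Big[\frac{H(q)}{\epsilon_q-\epsilon_k}+\frac{H(q')}{\epsilon_{q'}-\epsilon_k}\Big]^2.\tag{10}
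$$
Since $V(k,q)=(\epsilon_q-\epsilon_k)+V(q,k)$, the bracket equals $X+Y$, with
$$
X=\epsilon_{q-p}+\epsilon_{q-k}-\epsilon_q-\epsilon_{q-p-k},\qquad Y=\frac{V(q,p)V(q,k)}{\epsilon_q-\epsilon_k}+(q\to q').
$$
The function $X$ is the Fourier transform of $\rho f(x)(1-e^{ip\cdot x})(1-e^{ik\cdot x})$. Hence
$$
\int_qX^2=4\rho^2\int f^2(1-\cos p\cdot x)(1-\cos k\cdot x)\,dx\le CJ(p).\tag{11}
$$
By (8), the $L^2$ norm of $Y$ on the region of integration is $O(p^2)$. The values of $q$ omitted in (10) contribute $O(p^{D+4})$ to (11). So the inner integral of (10) equals (11) up to $O(p^2J^{1/2})$, which proves (5).

Note that $X$ and $Y$ vanish at $k=0$. This is the cancellation found in Ref. [4]. To deduce Eq. (2) one must also expand in $p$ and $k$ under the integral over $q$. The resulting coefficient involves $\int|\nabla\nabla\hat f|^2$, which can be infinite even for smooth $\hat f$.

### E. Proof of (a), (b) and (c)

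Both $f$ and $\epsilon$ are radial, so each cosine in (5) may be replaced by its angular average. For $D\ge2$, the average of $1-\cos k\cdot x$ is $\asymp\min(1,|k||x|)^2$. The weight $\Phi_p(\epsilon_k)$ is supported on $|k|\asymp p$ and has integral $\asymp p^D$. Thus the main term of (5) is $\asymp p^{D-3}J$, and the relative error is $O(p^2/J^{1/2})$. As $p\downarrow0$, $J/p^4$ increases to $\int|x|^4f^2$. This proves (a).

For stable $f$, $\hat f$ is $C^2$ and $\nabla\hat f\in L^2\cap L^\infty\subset L^4$. Positivity of $f$ and the Riemann–Lebesgue lemma give the lower bound on $\epsilon$. The integrand of $J/p^2$ tends to zero pointwise and is at most $|x|^2f^2$. So $J=o(p^2)$, which proves (b).

For (c), take
$$f(r)=e^{-r^2}+t\cos(r^2)\int_0^1s^{a/2-1}e^{-sr^2}ds,\qquad t>0 .$$
The second term has Fourier transform
$$t\,\mathrm{Re}\int_0^1s^{a/2-1}\Big(\frac{\pi}{s+i}\Big)^{3/2}\exp\Big(-\frac{q^2}{4(s+i)}\Big)ds,$$
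which extends to an entire function of $q^2$. The exponential has modulus at most $e^{-sq^2/8}$. So the transform is bounded, and its gradient is $O(q^{1-a})$, which lies in $L^4$ for $a>7/4$. For small $t$, the Gaussian term gives $\epsilon_q\ge c\min(q^2,1)$.

At large $r$, $f$ equals a constant times $r^{-a}\cos r^2$, up to $O(e^{-r^2})$. Hence $f$ is admissible, with $J\asymp p^{2a-3}$ for $a<7/2$ and $J\asymp p^4\log(1/p)$ for $a=7/2$. Part (a) completes the proof. ∎

## V. A non-perturbative approach

Eq. (5) shows that long springs damp sound through $f^2$, although they enter the bare dispersion only through $f$. We therefore concentrate them on very thin spherical layers. Whether a pair of particles falls on a layer is then almost an independent random choice.

We first bound the linewidth when these choices are exactly independent. The tool is an integration by parts in the disorder, as in Wegner's estimate and in variance bounds of Cramér–Rao type [14]. We then remove the extra randomness by equidistribution.

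### A. Springs with a random phase

Allow $f_{il}=F(|x_i-x_l|,U_{il})$, where the $U_{il}=U_{li}$ are independent and uniform on $[0,1]$. Assume that $F\ge0$ is bounded and that $\bar F=\int_0^1F\,du$ is integrable over $\mathbb R^D$. For $p\in(2\pi/L)\mathbb Z^D$, let $\mu_p^N$ be the averaged spectral measure of $e_p/\sqrt N$.

Expand its $k$-th moment as a chain of $k$ steps. At each step the current particle chooses a partner, and the chain either stays or moves to that partner. As in Ref. [4], we group terms by their pattern of repeated labels. A pattern with $v$ labels defines a connected graph, with edge vectors $x_e$ and multiplicities $k_e$. As $N\to\infty$ it contributes
$$
\pm\rho^{v-1}\int e^{ip\cdot(x_{\rm last}-x_1)}\prod_e\Big[\int_0^1F(|x_e|,u)^{k_e}du\Big]dx_2\cdots dx_v.\tag{12}
$$
The convergence is dominated by a multiple of the product of $\bar F$ over a spanning tree.

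A new partner costs at most $\rho\int\bar F$. There are at most $k$ old partners, each costing at most $\sup F$. So the $k$-th moment is at most $(2\rho\int\bar F+2k\sup F)^k$, and by Carleman's criterion the moments determine the measure. This has two consequences.

1. The limit $\mu_p$ exists and is weakly continuous in $(p,\rho)$. If $p_N\to p$, then $\mu^N_{p_N}\to\mu_p$ weakly.
2. Suppose that, along a sequence of functions $F$, every integral (12) converges to that of a limiting $F$, uniformly for $|p|\le1$. Then $\mu_p$ converges in the Lévy–Prokhorov distance $d$, uniformly for $|p|\le1$ and $\rho$ in compact subsets of $(0,\infty)$. To see this, apply the method of moments along convergent sequences of $(p,\rho)$.

### B. The construction

Set $R_j=2^j$, $\mathcal S_j=\{R_j\le|x|<2R_j\}$, and
$$
\nu_j=\min\Big\{R_j,\ \Lambda_j\Big(\sum_{i\ge j}\Lambda_i\kappa_i\Big)^{-1/2}\Big\},\qquad\chi_j=\nu_jR_j^{-D-2}\le\frac18 .
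$$
Then $\nu_j/\Lambda_j\to\infty$ and $\sum\kappa_j\nu_j<\infty$.

Fix a smooth $h\ge0$, compactly supported in $(0,3)$, with $h(u)=u$ on $[1,2]$. Let $h_j$ be the 1-periodic function equal to $h(u/\chi_j)$ on $[0,1]$. It is smooth and vanishes near the integers. Put
$$f_0(x)=\frac{(1+|x|^2)^{-(D+2)/2}}{\log^2(2+|x|^2)}.$$
Our spring function is
$$
f(x)=f_*(x)+\theta f_0(x)+\theta\sum_{j\ge1}\kappa_j\,\mathbf 1_{\mathcal S_j}(x)\,h_j\big(m_j|x|/R_j\big),\tag{13}
$$
with positive integers $m_j$ to be chosen in Sec. V E.

The $j$-th term of the sum has second moment at most $C\kappa_j\chi_jR_j^{D+2}=C\kappa_j\nu_j$, whatever $m_j$ is. We can thus fix $\theta>0$ now so that the smallness condition of Theorem 2 holds.

Define *model $j$* by replacing $h_i(m_i|x|/R_i)$ with $h_i(u)$ for all $i\ge j$, where $u$ is the random phase. It depends only on $m_1,\dots,m_{j-1}$. Denote its spectral measures by $\mu_p^{(j)}$ and its widths by $\Delta_w^{(j)}$.

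**Proposition.** *Fix $\rho$ and $w$. There are $C$ and $j_0$, independent of the $m_i$, such that for $j\ge j_0$ and $0<\delta\le R_j^{-2}$,*
$$
\frac{\big|\{p\in\mathcal P_j:\Delta^{(j)}_w(p)<\delta\}\big|}{|\mathcal P_j|}\le\frac{C\delta}{\nu_j\kappa_j^2R_j^{-D}} .\tag{14}
$$

The width $\nu_j\kappa_j^2R_j^{-D}$ has the same order as the contribution of $\mathcal S_j$ to $p^{D-2}J(p)$. So the Proposition recovers the scale predicted by Theorem 1.

### C. Sampling a wave with the long bonds

We work in model $j$ and drop the index $j$. Constants may depend on $D,\rho,f_*,\theta$ and the sequence $(\kappa_i)$. The symbol $o(\cdot)$ refers to $j\to\infty$, with $N$ large enough for each $j$. For lattice momenta $p\in\mathcal P$, the finite second moment gives
$$
\mathbb E\langle e_p,Me_p\rangle\le CNR^{-2}.\tag{15}
$$

Call a pair $b=(i<l)$ *active* if $x_i-x_l\in\mathcal S$ and $U_{il}\in[\chi,2\chi]$. Write $x_b=x_i$ and $y_b=x_l$, and let $v_b$ be the vector with $v_b^T\xi=\xi_i-\xi_l$. The expected number of active bonds is $nN$, where
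$$n\asymp\nu R^{-2}\to0 .$$

Condition on the positions, the set of active bonds, and the phases of all other pairs. The variables $t_b=U_{il}/\chi-1$ are then independent and uniform on $[0,1]$, and
$$\partial M/\partial t_b=\theta\kappa\,v_bv_b^T.$$
Put $\varphi_b=6t_b(1-t_b)$ and $\varphi_b'=6-12t_b$. Then $\mathbb E\varphi_b=1$, $\mathbb E\varphi'_b=0$ and $\mathbb E(\varphi_b')^2=12$.

Let $\beta_p$ be the average of $1-\cos p\cdot x$ over $x\in\mathcal S$. By scaling and compactness, $\beta_p\ge\beta>0$ on $\mathcal P$, with $\beta$ independent of $j$.

**Lemma.** *There is a set of active bonds, called good, which is determined by the positions and the active set and has the following property. Let $p\in\mathcal P$ be a lattice momentum. Let $\xi$ be any random vector with $\|\xi\|^2\le N$ and $\langle\xi,M\xi\rangle\le\langle e_p,Me_p\rangle$. Then, uniformly in $p$ and $\xi$,*
$$
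\mathbb E\sum_{b\ \rm good}|v_b^T\xi|^2\le Cn\,\mathbb E\|\xi\|^2+o(nN),\tag{16}
$$
$$
\mathbb E\sum_{b\ \rm good}\varphi_b\,e^{-ip\cdot x_b}\,v_b^T\xi=n\beta_p\,\mathbb E\langle e_p,\xi\rangle+o(nN).\tag{17}
$$

The proof is in the Appendix. The vector $\xi$ may depend on the bonds in any way, which is why no expansion is needed below.

### D. Proof of the Proposition

The idea is that many sharp lines at the same frequency would scatter into one another too strongly. Fix $\lambda$, and let $\Omega$ be the set of lattice momenta $p\in\mathcal P$ with
$$\mu_p^N([\lambda-2\delta,\lambda+2\delta])>w.$$
We claim that
$$
|\Omega|\le C_w\,\frac{N\delta^2}{\kappa^2n}.\tag{18}
$$
Assume that $\Omega$ is nonempty. Since $M$ is real, $\Omega=-\Omega$. Also $|\Omega|\le CL^DR^{-D}\le N$ for large $j$. All sums over $b$ below run over good bonds.

*1. Choice of resolution.* Define
$$
W=\frac{i\eta}{\lambda+i\eta-M}=W_1+iW_2,\qquad W_1=\frac{\eta^2}{(\lambda-M)^2+\eta^2},\quad W_2=\frac{\eta(\lambda-M)}{(\lambda-M)^2+\eta^2}.
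$$
All three matrices have norm at most one and commute with $M\ge0$. Hence the Lemma applies to $W_1e_p$ and $W_2e_p$.

For every real $s$,
$$\int_0^\infty\frac{\eta^2s^2}{(s^2+\eta^2)^2}\,\frac{d\eta}\eta\le\frac12 .$$
Given $T>0$, there is therefore a deterministic $\eta\in[2\delta,2\delta e^T]$ with
$$
\frac1{|\Omega|}\sum_{p\in\Omega}\mathbb E\|W_2e_p\|^2\le\frac N{2T}.\tag{19}
$$
Since $\eta\ge2\delta$, we also have $\mathbb E\langle e_p,W_1e_p\rangle\ge wN/2$ for $p\in\Omega$.

*2. Lower bound on the scattering amplitude.* Form a real wave packet centred at $x_b$, and its filtered stretch across $b$:
$$\psi_b=\frac1{|\Omega|}\sum_{p\in\Omega}e^{-ip\cdot x_b}e_p,\qquad u_b=v_b^TW\psi_b .$$
Then $\mathrm{Re}\,u_b=v_b^TW_1\psi_b$ and $\mathrm{Im}\,u_b=v_b^TW_2\psi_b$.

By (17), $\mathbb E\sum_b\varphi_b\,\mathrm{Re}\,u_b\ge nN(\beta w/2-o(1))$. Since $\mathbb E\sum_b\varphi_b\le nN$, Cauchy–Schwarz gives
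$$\mathbb E\sum_b\varphi_b(\mathrm{Re}\,u_b)^2\ge nN\big(\beta^2w^2/4-o(1)\big).$$
By convexity, (16) and (19),
$$\mathbb E\sum_b\varphi_b(\mathrm{Im}\,u_b)^2\le nN\big(C/T+o(1)\big).$$
Take $T$ to be a large constant times $w^{-2}$, and then take $j$ large. We obtain
$$
\mathrm{Re}\ \mathbb E\sum_b\varphi_bu_b^2\ge\beta^2w^2nN/8.\tag{20}
$$

*3. Upper bound on the same amplitude.* The matrix $W$ is symmetric, and $\psi_b$ does not depend on the variables $t$. Hence
$$\frac{\partial}{\partial t_b}\,\psi_b^TW\psi_b=\frac{\theta\kappa}{i\eta}\,u_b^2.$$
We integrate by parts in $t_b$, using that $\varphi_b$ vanishes at both ends:
$$
\frac{\theta\kappa}{i\eta}\,\mathbb E\sum_b\varphi_bu_b^2=-\frac1{|\Omega|}\sum_{p\in\Omega}\mathbb E\,\Theta_p^TWe_p,\qquad\Theta_p=\sum_b\varphi'_be^{-ip\cdot x_b}\psi_b .
$$
The $\varphi'_b$ are conditionally independent and centred, so $\mathbb E\|\Theta_p\|^2=12\,\mathbb E\sum_b\|\psi_b\|^2$.

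Extend this last sum to all active bonds. Given that $b$ is active, every other particle is uniform in the box. By orthogonality of plane waves, it contributes $1/|\Omega|$ to the mean of $\|\psi_b\|^2$. The two endpoints contribute at most 2. Therefore
$$\mathbb E\|\Theta_p\|^2\le12\,nN\,(2+N/|\Omega|)\le36\,nN^2/|\Omega| .$$
Since $\|We_p\|\le\sqrt N$,
$$
\Big|\mathbb E\sum_b\varphi_bu_b^2\Big|\le\frac{6\eta N}{\theta\kappa}\Big(\frac{nN}{|\Omega|}\Big)^{1/2}.\tag{21}
$$
Comparing (20) with (21), and using $\eta\le2\delta e^T$, proves (18).

*4. Counting the windows.* By (15) and Markov's inequality, an interval of weight greater than $w$ meets $[0,CR^{-2}/w]$. If its length is less than $\delta$, it lies in one of at most $C_wR^{-2}/\delta$ windows $[\lambda-2\delta,\lambda+2\delta]$ with $\lambda\in\delta\mathbb Z$. By (18), at most $C_wN\delta/(\kappa^2\nu)$ lattice momenta in $\mathcal P$ have such an interval.

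Each lattice momentum occupies a volume $(2\pi)^D\rho/N$. If $p\in\mathcal P$ and $\Delta_w^{(j)}(p)<\delta$, weak convergence shows that the lattice point nearest to $p$ is among those counted, for all large $N$. Fatou's lemma and $|\mathcal P|\asymp R^{-D}$ give (14). ∎

### E. Removing the random phases

Fix $m_1,\dots,m_{j-1}$. We show that, as $m_j\to\infty$, the integrals (12) of model $j+1$ tend to those of model $j$.

For an edge in $\mathcal S_j$, the factor in (12) is a polynomial in $h_j(m_j|x_e|/R_j)$ with bounded coefficients. Expand the powers of $h_j$ in their absolutely convergent Fourier series. The zero modes give exactly model $j$. The remaining terms are
$$
\int g_{\mathbf l}(x)\,e^{ip\cdot(x_{\rm last}-x_1)}\,e^{2\pi im_jS_{\mathbf l}(x)/R_j}\,dx,\qquad S_{\mathbf l}=\sum_el_e|x_e| .\tag{22}
$$
Here $\mathbf l$ runs over nonzero integer vectors indexed by the distinct edges. The $g_{\mathbf l}$ do not depend on $m_j$, and the spanning-tree bound gives $\sum_{\mathbf l}\|g_{\mathbf l}\|_1<\infty$.

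The phase $S_{\mathbf l}$ is real analytic on the set of configurations of distinct points, which is connected for $D\ge2$. It is not constant: if $l_e\ne0$, it has a conical singularity where the two ends of $e$ meet and all other points stay apart. So its gradient vanishes only on a null set, and the image of $g_{\mathbf l}\,dx$ under $S_{\mathbf l}$ has a density.

By the Riemann–Lebesgue lemma, (22) tends to zero. The convergence is uniform for $|p|\le1$, since the functions $g_{\mathbf l}e^{ip\cdot(x_{\rm last}-x_1)}$ form a compact subset of $L^1$.

Choose a strictly decreasing positive sequence $\sigma_j\le\min(1/j,\kappa_j^2R_j^{-D})$. By Sec. V A, we can choose $m_1,m_2,\dots$ in turn so that
$$d\big(\mu_p^{(j)},\mu_p^{(j+1)}\big)\le\tfrac12(\sigma_j-\sigma_{j+1})\qquad\text{for }|p|\le1,\quad 1/j\le\rho\le j .$$
This fixes $f$ in (13). By dominated convergence in (12), $\mu_p^{(j)}$ tends to the measure $\mu_p$ of $f$. Hence $d(\mu_p^{(j)},\mu_p)<\sigma_j$ in the same range of $p$ and $\rho$.

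Now fix $\rho$ and $w$, and let $j$ be large. Suppose that $p\in\mathcal P_j$ and $\Delta_w(p)\le\kappa_j^2p^D$. Enlarging a nearly optimal interval by $\sigma_j$ on each side gives
$$\Delta^{(j)}_{w/2}(p)<(2^D+3)\,\kappa_j^2R_j^{-D}\le R_j^{-2}.$$
By the Proposition, such momenta fill a fraction at most $C/\nu_j$ of $\mathcal P_j$. This tends to zero, which proves Theorem 2. ∎

## VI. Conclusions

At two loops, the cancellation between the planar and crossed diagrams leaves a term governed by $f^2$. For admissible springs, its frequency average has the Rayleigh form exactly when $\int|x|^4f^2<\infty$. Smoothness of $\hat f$ does not ensure this when $f$ changes sign. For stable springs, $\hat f\in C^4$ does ensure it, but a finite bare speed of sound does not.

For stable springs, the only rate that can be universal at the exact level is $\Gamma=o(p^{D-1})$. Theorem 2 rules out every quantitative improvement of it, at all densities. In $D=2$, the bound $\Delta_w=o(p^2)$ recalled in Sec. II shows that our examples reach the optimal exponent.

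Three points remain open. For $D\ge3$, we have proved the matching upper bound only at order $1/\rho^2$. Theorem 2 allows a vanishing fraction of exceptional momenta. Finally, our argument gives no explicit values for the integers $m_j$.

## Appendix: Proof of the Lemma

**Cells.** Divide the box into equal cubes $Q$ of side $r$, chosen so that
$$K:=n\rho r^D\asymp(\nu/\Lambda)^{1/4}\to\infty .$$
There are $nN/K$ cells. Since $r^D\asymp KR^2/\nu$, we have $r\to\infty$ and $r=o(R)$.

Let $N_Q$ be the number of particles in $Q$. Let $Y_Q$ be the number of endpoints of active bonds in $Q$, with multiplicity. Put
$$Z_Q^0=\sum_{b\ \rm active}\varphi_be^{-ip\cdot x_b}\big(\mathbf 1_{x_b\in Q}-\mathbf 1_{y_b\in Q}\big).$$
If $x_Q$ is the centre of $Q$, then
$$\mathbb E\,nN_Q=K,\qquad\mathbb EY_Q=2K,\qquad\mathbb EZ_Q^0=n\rho\beta_p\int_Qe^{-ip\cdot x}dx=K\beta_pe^{-ip\cdot x_Q}+o(K).$$
All three variables have variance $O(K)$. For $nN_Q$ this is the binomial bound. The other two are sums of bounded terms over pairs of particles, and terms from disjoint pairs are independent. Diagonal terms contribute $O(K)$, and pairs sharing one particle contribute $O(Kn)$.

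**Good bonds.** Call a cell *good* if $nN_Q\ge K/2$ and $Y_Q\le4K$. By Chebyshev's inequality, a cell is bad with probability $O(1/K)$. By Cauchy–Schwarz, $\mathbb E[Y_Q\mathbf 1_{Q\ \rm bad}]=O(\sqrt K)$.

Subdivide each cell dyadically until the side lies in $[1,2)$. Call a particle *regular* if each of these cubes that contains it, of side $s$, holds at least $\rho s^D/K$ particles. This is automatic when $\rho s^D\le K$. Otherwise, for an endpoint of an active bond, it fails with conditional probability at most $C/(\rho s^D)$, again by Chebyshev's inequality. Summing over $s$ gives $O(1/K)$.

An active bond is *good* if both endpoints are regular and lie in good cells. The expected number of active bonds that are not good is $O(nN/\sqrt K)=o(nN)$.

**From particles to cell averages.** Let $\xi_Q$ be the average of $\xi$ over the particles of $Q$, and let
$$\mathcal E_Q=\sum_{i<l\ \text{in}\ Q}f_{il}|\xi_i-\xi_l|^2.$$
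We use the usual telescoping of averages. For a regular particle $i$, follow the nested dyadic cubes from $Q$ down to the smallest, and end with the set $\{i\}$.

Two successive sets lie in a cube of side $s\ge1$, and each has at least $cs^D/K$ particles. Because of the term $\theta f_0$, every spring in that cube is at least $cs^{-D-2}/\log^2(2+s)$. By Jensen's inequality, the averages of $\xi$ over the two sets differ by at most
$$CKs^{(2-D)/2}\log(2+s)\,\mathcal E_Q^{1/2}.$$
Summing over dyadic $s\le r\le R$ gives $|\xi_i-\xi_Q|^2\le CK^2\Lambda\,\mathcal E_Q$.

Each cell contains at most $4K$ endpoints of good bonds, and $\sum_Q\mathcal E_Q\le\langle\xi,M\xi\rangle$. By (15),
$$
\mathbb E\sum_{\text{endpoints }i\text{ of good bonds}}|\xi_i-\xi_{Q(i)}|^2\le CK^3\Lambda NR^{-2}=O(nN/K).\tag{A1}
$$
Moreover,
$$\sum_{\text{endpoints }i\text{ of good bonds}}|\xi_{Q(i)}|^2\le\sum_{Q\ \rm good}\frac{4K}{N_Q}\sum_{l\in Q}|\xi_l|^2\le8n\|\xi\|^2 .$$
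These two estimates prove (16).

**The linear estimate.** By (A1) and Cauchy–Schwarz, replacing $\xi_i$ with $\xi_{Q(i)}$ changes the left side of (17) by $o(nN)$. The result is $\mathbb E\sum_QZ_Q\xi_Q$, where $Z_Q$ is $Z_Q^0$ restricted to good bonds. Its difference from $n\beta_p\mathbb E\langle e_p,\xi\rangle$ is $\mathbb E\sum_i\zeta_i\xi_i$, with
$$\zeta_i=\frac{Z_{Q(i)}}{N_{Q(i)}}-n\beta_pe^{-ip\cdot x_i}.$$
We have $Z_Q=0$ in bad cells and $|Z_Q|\le6K$ in good ones, so $\|\zeta\|_\infty\le Cn$. Also,
$$
\sum_{i\in Q}|\zeta_i|\le|Z_Q-Z_Q^0|+|Z^0_Q-K\beta_pe^{-ip\cdot x_Q}|+2|K-nN_Q|+CnN_Q\,r/R .
$$
Sum over cells and take expectations. The first term gives $o(nN)$, by the bound on the number of bonds that are not good. The other three give $o(nN)$, by the means and variances above and $r=o(R)$.

Hence $\mathbb E\|\zeta\|^2\le Cn\,\mathbb E\|\zeta\|_1=o(n^2N)$. Since $\|\xi\|^2\le N$, Cauchy–Schwarz gives (17). ∎
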